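# Generalized Fractional Programming and the Number of Retained Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros and Frenk identified the Dinkelbach-type algorithm as a cutting plane method in which only the last cut matters. We show what is lost when the cuts are scaled by the denominators, the usual way to obtain superlinear convergence. For $m\ge2$ ratios with nonnegative numerators on a compact set, we study the method which retains the last $r$ scaled cuts, moved to the current level. For fixed $m$, $r$, and conditioning of the optimal denominators, its worst-case number of iterations to relative error $\epsilon$ has exact order $\epsilon^{-(m-1)/r}$, apart from a logarithmic dependence on the starting point. The lower bound uses a finite feasible set. With one additional ratio, it also holds for linear ratios on a simplex and, on a finite set, for every scaling within the range of the last $r$ denominators. Finally, for $r=1$, the method can take exponentially many iterations on the planar queueing allocation problem of Barros and Frenk. No example depends on tie-breaking.

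**Key Words.** Generalized fractional programming, Dinkelbach-type algorithms, cutting plane algorithms, lower bounds, allocation problems.

## 1. Introduction

Let $u_i,v_i$, $i\in I:=\{1,\dots,m\}$, $m\ge2$, be continuous functions on a compact set $\mathscr X\subseteq\mathbb R^n$. Put

$$\mathscr X_c:=\{x\in\mathscr X\mid v_i(x)>0,\ i\in I\},\qquad h(x):=\max_{i\in I}u_i(x)/v_i(x),$$

and consider the problem

$$\text{(Q)}\quad \inf_{x\in\mathscr X_c}h(x).$$

As in Section 4 of Barros and Frenk (Ref. 1), we assume that $u_i\ge0$ on $\mathscr X$, that $v_i>0$ wherever $u_i=0$, and that $\mathscr X_c$ is nonempty. Then (Q) is solvable. We suppose that its optimal value $\vartheta$ is positive.

It is shown in Ref. 1 that the algorithm of Crouzeix, Ferland, and Schaible (Ref. 2) is a cutting plane method. The general convergence proof there needs all cuts, but for ratios the last cut dominates the earlier ones. The resulting rate is linear. The standard improvement divides the $i$th term of the cut by the current value of $v_i$ (Ref. 3), as in the differential correction algorithm (Refs. 4 and 5). Under uniqueness or regularity assumptions, this gives superlinear convergence, of order $1.618$ or $2$ in the best cases (Refs. 5–8). Gugat (Ref. 9) gives another superlinear method. These rates are asymptotic. The dropping of cuts has been studied for other cutting plane methods, starting with Topkis (Ref. 10).

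After scaling, the last cut no longer dominates, and one may ask how many cuts should be retained. In Section 2, we prove that $r$ cuts give relative error $\epsilon$ in $O(\epsilon^{-(m-1)/r})$ iterations. The proof develops the product of denominators used by Barrodale, Powell, and Roberts (Ref. 5) to prove convergence. In Section 3, we show that the exponent is exact for all $m$ and $r$. Thus no fixed number of scaled cuts preserves the uniform linear rate of the unscaled algorithm, while $O(m\log(1/\epsilon))$ cuts restore a logarithmic iteration count.

In Section 4, we turn to the allocation problem which motivated Ref. 1. There, numerators and denominators are tied to the same Euclidean distances and cannot be prescribed freely, so a different construction is needed. The scaled algorithm with one cut can need $2^{m/9}$ iterations to gain one percent, while the unscaled algorithm halves the objective in $O(m)$ iterations.

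## 2. Scaled Cutting Plane Algorithm

The scaled cut of level $\mu$ generated by $x_j\in\mathscr X_c$ is

$$x\mapsto\mu+M\max_{i\in I}\,[u_i(x)-\mu v_i(x)]/v_i(x_j).$$

For large $M$, this bounds $h$ from below on $\{x\in\mathscr X_c\mid h(x)<\mu\}$. The value of $M$ does not affect the iterates.

At iteration $k$, we give the last $r$ cuts the level $\mu_k:=h(x_k)$ and minimize their maximum. Where this maximum is below $\mu_k$, all the brackets are negative, so only the largest retained value of each $v_i$ counts. Writing

$$\sigma_i(x,\mu):=v_i(x)-u_i(x)/\mu,$$

we obtain the following method.

**Algorithm $\mathrm A_r$**

Step 1. Choose $x_{1-r},\dots,x_0\in\mathscr X_c$, which may coincide. Set $k\leftarrow0$.

Step 2. Set $\mu_k\leftarrow h(x_k)$ and $w_i^k\leftarrow\max_{k-r<j\le k}v_i(x_j)$. Find a point $x_{k+1}$ attaining

$$\tau_k:=\max_{x\in\mathscr X}\min_{i\in I}\sigma_i(x,\mu_k)/w_i^k.$$

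Step 3. If $\tau_k=0$, stop. Otherwise, set $k\leftarrow k+1$ and return to Step 2.

Algorithm $\mathrm A_1$ is that of Ref. 3. The unscaled algorithm of Refs. 1 and 2 uses $w^k_i=1$ instead.

Consider first arbitrary positive weights. If $\bar x\in\mathscr X_c$ and $h(\bar x)<\mu_k$, substituting $\bar x$ in Step 2 gives

$$\tau_k\ge[1-h(\bar x)/\mu_k]\min_i v_i(\bar x)/w_i^k>0. \tag{1}$$

Since $u_i\ge0$, we have

$$v_i(x_{k+1})\ge\tau_kw_i^k,\qquad i\in I, \tag{2}$$

and so $x_{k+1}\in\mathscr X_c$. Put $d_k:=1-\mu_{k+1}/\mu_k$. An index $i$ attaining $h(x_{k+1})$ satisfies

$$d_kv_i(x_{k+1})=\sigma_i(x_{k+1},\mu_k)\ge\tau_kw_i^k. \tag{3}$$

Relations (1) and (3) yield the familiar estimate (Refs. 2 and 3)

$$\mu_k-\mu_{k+1}\ge[\mu_k-h(\bar x)]\,\min_i\frac{v_i(\bar x)}{w_i^k}\,\min_i\frac{w_i^k}{v_i(x_{k+1})}. \tag{4}$$

Let $\Delta_i:=\max_{\mathscr X}v_i$. We say that (Q) has *condition at most $\kappa$* if some optimal $x^*$ satisfies $\Delta_i\le\kappa v_i(x^*)$ for all $i$. In units with all $\Delta_i=1$, relation (4) shows that each unscaled iteration multiplies $\mu_k-\vartheta$ by at most $1-1/\kappa$.

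Define

$$g_k:=1-\vartheta/\mu_k,\qquad \nu:=(m-1)/r,\qquad B:=\sum_i\log[\Delta_i/v_i(x_0)],$$

and let $K(\epsilon)$ be the first $k$ with $g_k<\epsilon$.

**Proposition 2.1.** If (Q) has condition at most $\kappa$ and $0<\epsilon<1$, then every run of $\mathrm A_r$ satisfies

$$K(\epsilon)\le1+\max\Big\{B+(m-1)\log\frac\kappa\epsilon,\ \ e\kappa\Big(\frac\kappa\epsilon\Big)^{\nu}\Big[\min\Big\{\frac1\nu,\log\frac1\epsilon\Big\}+\log\frac{\mu_0}\vartheta\Big]\Big\}.$$

**Proof.** Let $K\ge1$ satisfy $g_K\ge\epsilon$. Put

$$v^k:=v(x_k),\qquad\gamma_k:=g_{\min\{k,K\}}/\kappa,\qquad a_k:=\gamma_{k+r-1}^{1/r}.$$

The $\gamma_k$ are nonincreasing and lie in $[\epsilon/\kappa,1]$. By (1), $\tau_k\ge\gamma_k$ for $k\le K$. Define componentwise

$$z^0:=v^0,\qquad z^{k+1}:=\max\{v^{k+1},a_kz^k\}.$$

Then $z_i^k$ is the largest of the terms $v_i^ja_j\cdots a_{k-1}$, $0\le j\le k$. If $j+r\le k\le K$, relation (2) gives

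$$v_i^{j+r}\ge\gamma_{j+r-1}w_i^{j+r-1}\ge a_j^rv_i^j\ge a_j\cdots a_{j+r-1}v_i^j.$$

Hence term $j+r$ is at least term $j$. The maximum is therefore attained at some $j>k-r$, which proves $z^k\le w^k$.

By (3), one index now satisfies $z_i^{k+1}/z_i^k\ge\gamma_k/d_k$. The other $m-1$ indices satisfy $z_i^{k+1}/z_i^k\ge a_k$. Since $z_i^K\le\Delta_i$, multiplication gives

$$e^B\ge\prod_{k<K}\gamma_{k+r-1}^\nu\gamma_k/d_k\ge(\epsilon/\kappa)^{m-1}\prod_{k<K}\gamma_k^{1+\nu}/d_k.$$

In the second inequality, shifting the index costs at most a factor $(\epsilon/\kappa)^{(r-1)\nu}$. If $K\ge B+(m-1)\log(\kappa/\epsilon)$, the arithmetic–geometric mean inequality yields

$$K\le e\kappa^{1+\nu}\sum_{k<K}d_k/g_k^{1+\nu}.$$

Finally, $d_k\le\log(\mu_k/\mu_{k+1})$. Substituting $g=1-\vartheta/\mu$, we bound the sum by

$$\int_\epsilon^{g_0}\frac{dg}{(1-g)g^{1+\nu}}=\int_\epsilon^{g_0}\Big[\frac1{g^{1+\nu}}+\frac1{(1-g)g^\nu}\Big]dg\le\epsilon^{-\nu}\Big[\min\Big\{\frac1\nu,\log\frac1\epsilon\Big\}+\log\frac{\mu_0}\vartheta\Big].\qquad\square$$

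For $r\ge(m-1)\log(\kappa/\epsilon)$, the factor $(\kappa/\epsilon)^\nu$ is at most $e$, and the bound is logarithmic in $1/\epsilon$.

Retaining several cuts also preserves the benefit of scaling. The level sets of $h$ in $\mathscr X_c$ are compact (Ref. 1, proof of Lemma 4.1). Hence, if $x^*$ is the only optimal solution, then $x_k\to x^*$ and $w^k\to v(x^*)$. By (4), $\mathrm A_r$ then converges superlinearly for every fixed $r$.

## 3. Lower Bounds

Throughout this section, let

$$\kappa\ge4,\qquad0<\epsilon\le1/4,\qquad\delta:=4\epsilon/\kappa\le\epsilon.$$

We prescribe denominators and ratios at the vertices of a simplex and extend $u_i,v_i$ linearly. All denominators will lie in $(0,1]$. Unless stated otherwise, one vertex $\bar x$ has all denominators $1/\kappa$ and all ratios $1-2\epsilon$. This vertex will be optimal. Thus the condition is at most $\kappa$, and the unscaled algorithm converges with factor $1-1/\kappa$. Moreover,

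$$\mu_k\ge1-\delta/4\quad\text{implies}\quad g_k>\epsilon. \tag{5}$$

At a level $\mu\le1$, we write $S_i:=\mu v_i-u_i$. The subproblem maximizes $\min_iS_i/w_i$, and we have $S_i\le1$ and $S_i(\bar x)\le\delta/2$.

We first describe a sequence of denominators. Put $J:=\delta^{-\nu}$ and $T:=\lfloor J/4\rfloor$, and read the indices of the ratios modulo $m$. Write $k\ge0$ as $k=pr+s$ with $1\le s\le r$, and call $p$ the phase of $k$. Define

$$v^k_p:=\delta^{m-1}J^s,\qquad v^k_{p-a}:=\delta^a,\quad1\le a\le m-1.$$

Since $J^r=\delta^{1-m}$, the growing component reaches $1$ at the end of its phase.

Put $v^j:=v^0$ for $j<0$, and for $k\ge1$ let $w^{k-1}:=\max\{v^{k-r},\dots,v^{k-1}\}$. This window contains $v^{pr}$, which dominates the other vectors of phase $p-1$. Hence $w^{k-1}_{p-a}=\delta^{a-1}$ for $1\le a\le m-1$, and $w_p^{k-1}=\delta^{m-1}J^{s-1}$. In particular,

$$w^{k-1}_{p-1}=1,\qquad v_p^k=Jw_p^{k-1},\qquad v_i^k=\delta w_i^{k-1}\quad(i\ne p). \tag{6}$$

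**Proposition 3.1.** For all $m\ge2$ and $r\ge1$, each of the following classes contains a problem of condition at most $\kappa$ on which $\mathrm A_r$, started from a single point, has

$$K(\epsilon)>\tfrac14\,(\kappa/4\epsilon)^{(m-1)/r}:$$

(i) problems with $m$ ratios on a finite set;

(ii) problems with $m+1$ linear ratios on a simplex.

The first $T$ subproblems have unique solutions.

**Proof.** Take a simplex with vertices $x_0,\dots,x_T,\bar x$. Put $\zeta:=\delta^m/16$, $c_k:=\zeta^{T+1-k}$, $\mu_0:=1$, and

$$t_k:=\delta(\mu_{k-1}-c_k),\qquad\mu_k:=\mu_{k-1}-t_k/J,\qquad1\le k\le T.$$

By induction, $3\delta/4\le t_k\le\delta$ and $1-\delta/4\le\mu_k\le1$.

If $k$ has phase $p$, give $x_k$ the denominators $v^k$, the ratio $\mu_k$ at index $p$, the ratio $c_k$ at index $p-1$, and the ratio $0$ elsewhere. Then $h(x_k)=\mu_k$.

We show that $x_k$ is the only solution over the simplex of the subproblem with level $\mu_{k-1}$ and weights $w:=w^{k-1}$. By (6), $S_i(x_k)\ge t_kw_i$ for all $i$, with equality for $i=p-1,p$. It therefore suffices to show that $x_k$ is the only vertex maximizing

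$$\Lambda:=S_{p-1}+yS_p,\qquad y:=2c_k\delta^{1-m}\le\delta/8.$$

Since $w_p\ge\delta^{m-1}$, we have $\Lambda(x_k)\ge t_k+3\delta c_k/2$.

Suppose first that the phase of $j$ is congruent to $p$. If $j<k$, then $S_p(x_j)\le0$, so that

$$\Lambda(x_j)\le\delta\mu_{k-1}=t_k+\delta c_k.$$

If $j>k$, then $c_j\ge c_k/\zeta$, so that

$$\Lambda(x_j)\le t_k+\delta c_k-16c_k\delta^{1-m}+y<t_k.$$

For any other $x_j$, either its ratio at index $p-1$ is at least $1-\delta/4$, or its denominator there is at most $\delta^2$. In both cases $S_{p-1}(x_j)\le\delta/4$. At these vertices and at $\bar x$, we thus have $\Lambda\le5\delta/8<t_k$.

Consequently the iterates are $x_0,\dots,x_T$, both on the simplex and on its vertex set. On the vertex set $\bar x$ is optimal, and (5) proves (i).

For (ii), add a ratio with constant numerator $1-2\epsilon$ and constant denominator $1$. This makes $\bar x$ optimal on the simplex. The new term in the subproblem is at least $2\epsilon-\delta/4>t_k$, so the iterates do not change. □

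In these examples,

$$\mu_0\le2\vartheta,\qquad B\le m^2\log(\kappa/\epsilon). \tag{7}$$

Fix $m$, $r$, and $\kappa\ge4$. Over all problems of condition at most $\kappa$ and all starts satisfying (7), Propositions 2.1 and 3.1 show that the worst value of $K(\epsilon)$ is

$$\Theta\big(\epsilon^{-(m-1)/r}\big).$$

One might hope to do better by averaging the retained denominators or by selecting among them. The next result shows that this gains at most $1/r$ in the exponent, even for a rule which knows the whole problem.

**Proposition 3.2.** There is a problem with $m+1$ ratios on a finite set, of condition at most $\kappa$, and a starting point such that the bound of Proposition 3.1 holds for every choice of weights with

$$\min_{k-r<j\le k}v_i(x_j)\le w_i^k\le\max_{k-r<j\le k}v_i(x_j).$$

The first $T$ subproblems have unique solutions.

**Proof.** Let $\mathscr X=\{x_0,\dots,x_T,\bar x\}$, and choose

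$$1-7\delta/8\le a_0<\dots<a_T\le1-13\delta/16.$$

Give $x_k$ the denominators $v^k$, the ratio $\mu_k:=1-k\delta/J$ at the index of its phase, and the ratio $0$ at the other $m-1$ indices. At the additional index, give it the denominator $1$ and the ratio $a_k$. Then $h(x_k)=\mu_k$, and $\bar x$ is optimal.

Suppose that the iterates so far are $x_0,\dots,x_{k-1}$. The additional weight is then $1$. At $x_k$, the corresponding term of the subproblem is

$$\mu_{k-1}-a_k\in[9\delta/16,\,7\delta/8].$$

By (6), all other terms at $x_k$ are at least $15\delta/16$. The additional term is strictly smaller at $\bar x$ and at $x_j$, $j>k$. At $x_j$, $j<k$, some term is nonpositive. Hence $x_k$ is the unique solution, and (5) applies. □

The number of variables in these examples grows with $T$. If the exponent is rounded down and distinct starting points are used, small linear problems suffice.

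**Proposition 3.3.** Let $r\le m-1$ and $\kappa\ge4r$. There are $m$ linear ratios on a simplex with $2m+1$ vertices, of condition at most $\kappa$, and $r$ starting points for which $\mathrm A_r$ has

$$K(\epsilon)>\tfrac14\,(\kappa/4\epsilon)^{\lfloor(m-1)/r\rfloor}.$$

The subproblems up to this bound have unique solutions.

**Proof.** Put $\bar\nu:=\lfloor\nu\rfloor$. Besides $\bar x$, take vertices $z(p,0)$ and $z(p,1)$ for each $p$ modulo $m$, and let $z(p,\theta)$, $0\le\theta\le1$, run along the edge between them. On this edge, put

$$v_{p-a}:=\delta^{\lceil a/r\rceil},\qquad0\le a\le m-1.$$

Let the ratio be $1-\delta\theta/4$ at index $p$, $\theta/(16r)$ at indices $p-1,\dots,p-r$, and $0$ elsewhere. At every vertex other than $\bar x$,

$$\sum_iu_i\Big/\sum_iv_i\ge\frac{1-\delta/4}{1+4r\delta/3}>1-2r\delta\ge1-2\epsilon.$$

Thus $\sum_i[u_i-(1-2\epsilon)v_i]\ge0$ on the simplex, and $\bar x$ is optimal.

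Start from $x_j=z(j,0)$, $1-r\le j\le0$. Suppose that the last $r$ iterates lie on the edges $p-r,\dots,p-1$, and that the level $\mu\le1$ satisfies $\mu-\delta^{\bar\nu+1}\ge1-\delta/4$. The weights are

$$w_{p-a}=\delta^{\lceil a/r\rceil-1},\qquad1\le a\le m,$$

and in particular $w_p=\delta^{\bar\nu}$. By continuity, some $\theta\in(0,1)$ satisfies

$$\mu-1+\delta\theta/4=t\delta^{\bar\nu},\qquad t:=\delta[\mu-\theta/(16r)].$$

At $z(p,\theta)$ we have $S_i\ge tw_i$ for all $i$, with equality for $i=p-r,\dots,p$. Consider

$$\Lambda:=S_{p-1}+\dots+S_{p-r}+S_p/4.$$

On edge $p$, this is the constant $r\delta\mu+(\mu-1)/4\ge r\delta\mu-\delta/16$. On any other edge, all $S_i$ are at most $\delta\mu$, and one of $S_{p-1},\dots,S_{p-r}$ is at most $\delta/4$. So $\Lambda\le(r-1)\delta\mu+\delta/2$ there. Also, $\Lambda(\bar x)\le5r\delta/8$. Since $\mu\ge15/16$, both bounds are below the value on edge $p$.

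Hence every point with $S\ge tw$ lies on edge $p$. Along this edge $S_p$ increases and $S_{p-1}$ decreases, so $z(p,\theta)$ is the unique solution. The new level is $\mu-t\delta^{\bar\nu}\ge\mu-\delta^{\bar\nu+1}$. The argument can therefore be repeated $\lfloor\delta^{-\bar\nu}/4\rfloor$ times, and (5) completes the proof. □

For linear problems with $m$ ratios and $\kappa\ge4r$, the worst-case exponent is thus exactly $(m-1)/r$ when $r$ divides $m-1$. In the other cases, we have only placed it between $(m-2)/r$ and $(m-1)/r$.

## 4. Allocation Problem

In the model of Ref. 1, demand point $j$ generates Poisson calls at rate $\lambda_j$. A policy $x$ sends a fraction $x_{ij}$ of them to facility $i$, where each takes the round-trip time $s_{ij}$. After rescaling the plane, we take $s_{ij}$ to be the Euclidean distance. The mean workload of facility $i$ is $u_i/v_i$, with

$$u_i(x)=\tfrac12\sum_j\lambda_js_{ij}^2x_{ij},\qquad v_i(x)=1-\sum_j\lambda_js_{ij}x_{ij}.$$

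Hence

$$\sigma_i(x,\mu)=1-\sum_j\lambda_jc_\mu(s_{ij})x_{ij},\qquad c_\mu(s):=s+s^2/(2\mu).$$

We write $c:=c_{1/2}$. Note that $c_\mu(s')/c_\mu(s)\ge s'/s$ for $s'\ge s$.

**Lemma 4.1.** Given positive prices $y_i$, let $G$ be the bipartite graph of the pairs $(i,j)$ for which $i$ minimizes $y_ic_\mu(s_{ij})$. If $G$ is a forest and the policy $x$ is supported on $G$, then no other policy $x'$ satisfies $\sigma(x',\mu)\ge\sigma(x,\mu)$.

**Proof.** The policies supported on $G$ are exactly the maximizers of $\sum_iy_i\sigma_i$. So such an $x'$ is supported on $G$ and has $\sigma(x',\mu)=\sigma(x,\mu)$. If $x'\ne x$, the support of $x'-x$ has a leaf. A leaf at a facility contradicts the equality of the $\sigma_i$. A leaf at a demand point contradicts $\sum_ix'_{ij}=\sum_ix_{ij}$. □

The example has two parts. A *core* with a fixed number of facilities makes the weights oscillate with period $L$. The oscillation moves one small demand, the *pointer*, among $L$ further facilities, the *probes*. When the pointer returns to a probe, the weight of that probe has become exponentially small, and its workload blocks progress.

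Fix an integer $N\ge e^{61}$, and let $L=5p+1$ tend to infinity. Constants in $O(\cdot)$ may depend on $N$, but not on $L$ or on the iteration number. The symbol $O^*(\cdot)$ also hides a fixed power of $L$. Put

$$\phi:=2\pi p/L,\qquad\bar\tau:=2\cos\phi,\qquad\xi:=\tan\phi\,\tan(\pi/N),$$

$$\alpha:=(1-\xi)/2,\qquad\beta:=(1+\xi)/2,\qquad q:=\beta/\alpha.$$

For large $L$, we have $0.61<\bar\tau<0.62$ and $\log q\le20/N$. By concavity, $\log(1+a)\ge61a/N$ for $1\le a\le N$. Hence

$$(1+a)q^{-3a}\ge e^{1/N},\qquad1\le a\le N. \tag{8}$$

Let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$, and let $b:=(\tfrac12,\tfrac12,1,\dots,1)/N$. Put $\Sigma(z):=\sum_iz_i$ and $D_n(z):=\sum_{i\le n}[z_i-\Sigma(z)b_i]$, so that

$$z=\Sigma(z)b+\sum_{n<N}D_n(z)(e_n-e_{n+1}).$$

The core will follow the linear map

$$Az:=\Sigma(z)b+\bar\tau\sum_{n<N}D_n(z)(\beta_ne_n-\alpha_ne_{n+1}),$$

where $\alpha_0=\beta_0=1$, and $\alpha_n=\alpha$, $\beta_n=\beta$ for $n\ge1$.

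**Lemma 4.2.** For large $L$, we have $\sup_k\|A^k\|=O(1)$. Moreover, $A$ has an orbit $\bar z^k=b+O(L^{-3})$ of period $L$ for which the numbers

$$f_k:=D_0(\bar z^k)/\Sigma(\bar z^k),\qquad0\le k<L,$$

are at least $3L^{-5}$ apart.

**Proof.** The vectors $b$ and $e_0-e_1$ are eigenvectors with eigenvalues $1$ and $\bar\tau$. Let $\omega=e^{2\pi\mathrm ij/N}$, $0<j<N$. The row vector $(\omega,\omega,\omega^2,\dots,\omega^N)$ annihilates both of them. Applying it to the other vectors $e_n-e_{n+1}$ shows that it is a left eigenvector with eigenvalue

$$\bar\tau\,\frac{\beta-\alpha\omega}{1-\omega}=\cos\phi+\mathrm i\sin\phi\,\tan(\pi/N)\cot(\pi j/N).$$

These $N+1$ eigenvalues are distinct, have modulus at most $1$, and include $e^{\mathrm i\phi}$. The same holds in the limit $\phi=2\pi/5$. So the matrices are diagonalized by uniformly well-conditioned bases, which proves the first assertion.

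Let $\hat z$ be an eigenvector for $e^{\mathrm i\phi}$. If $D_0(\hat z)=0$, component $0$ of the eigenvalue equation gives $\Sigma(\hat z)=0$. For the first $n$ with $D_n(\hat z)\ne0$, component $n$ then gives $e^{\mathrm i\phi}=\bar\tau\beta$, which is impossible. This argument also applies in the limit. We may thus normalize $D_0(\hat z)=e^{\mathrm i\pi/(2L)}$, with $\|\hat z\|=O(1)$.

Put $\bar z^k:=b+L^{-3}\operatorname{Re}(e^{\mathrm ik\phi}\hat z)$. Then

$$f_k=L^{-3}\cos(k\phi+\pi/(2L))+O(L^{-6}).$$

Since $p$ and $L$ are coprime, the cosines run through the values $\cos((2j-1)\pi/(2L))$, $1\le j\le L$. These are at least $4L^{-2}$ apart. □

Choose thresholds $\theta_0<\dots<\theta_L$ of size $O(L^{-3})$ so that each interval $(\theta_{\ell-1},\theta_\ell)$ contains exactly one of $f_0,\dots,f_{L-1}$, at distance at least $L^{-5}$ from its ends. Let $\ell(k)$ be the index of the interval containing $f_k$. The sequence $\ell(k)$ takes each value once per period.

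We can now describe the instance. Put

$$\rho:=2^{-L/4},\qquad\eta:=\rho^3,\qquad\gamma:=(1/\bar\tau-1)/(2N).$$

Place $m=L+N+1$ facilities on the horizontal axis in the order

$$C_0,\ P_1,\dots,P_L,\ C_1,\dots,C_N,$$

with $C_1$ at the origin. The $C_n$ form the core, and the $P_\ell$ are the probes. The facilities from $C_0$ to $C_1$ form the *cluster*. Its $L+1$ *short gaps*, numbered $0,\dots,L$, have length $2\eta$. The *long gap* $n$ between $C_n$ and $C_{n+1}$, $1\le n<N$, has length $q+1/q$.

Give $C_n$, $n\ge1$, the price $y_n:=q^{3(N-n)}$, and give the whole cluster the price $y_1$. Put $b_i:=0$ for the probes. Call $y_i\lambda_jc(s_{ij})x_{ij}$ the *load* of point $j$ on facility $i$. The demand points are as follows.

(D1) Long gap $n$ contains a point at distance $1/q$ from $C_n$ and $q$ from $C_{n+1}$. Since $c(q)=q^3c(1/q)$, a call causes the same load at either end. The rate is chosen so that the total load is the sum of two reference shares: $\gamma/\alpha$ on the left and $\gamma/\beta$ on the right. In the last gap, the right share is $2\gamma/\beta$.

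(D2) Short gap $\ell$ contains two points, at distance $\eta^{5/2}$ to the left and right of its midpoint. Their rates are $(1/4-\theta_\ell)/(y_1\eta)$ and $(1/4+\theta_\ell)/(y_1\eta)$, respectively. The reference share of each end is $1/4$.

(D3) A point at distance $1$ to the left of $C_0$ has load and reference share $2\gamma$ on $C_0$.

(D4) The pointer lies at $(0,1)$ and has rate $\rho$.

(D5) Each facility $i$ has its own point at distance $\eta/2$ above it. Its load, together with the reference shares of $i$, equals $y_i-b_i$. This load is positive because $y_i\ge1$.

Call a policy *regular* if the points (D3) and (D5) go to their own facilities, the points in a gap go to its ends, and the pointer goes to one facility of the cluster.

The *flow* in a gap is the load sent to its right end minus the reference share of that end. In a short gap, we use $\eta$ in place of $c(s_{ij})$ in this definition. Let $F_i^-$ and $F_i^+$ be the flows to the left and right of facility $i$, taken as zero where there is no gap. For a regular policy and $1/2-\rho\le\mu\le1/2$,

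$$y_i\sigma_i(x,\mu)=b_i+F_i^+-F_i^-+O(\rho). \tag{9}$$

The difference $y_iv_i-y_i\sigma_i(x,1/2)$ is the sum of the loads on $i$, each multiplied by $s_{ij}/(1+s_{ij})$. This factor is $\alpha$ at the left end of a long gap and $\beta$ at its right end. It is $1/2$ for (D3) and $O(\eta)$ for (D2) and (D5). The reference shares therefore contribute $(1/\bar\tau-1)b_i+O(\eta)$, and

$$y_iv_i(x)=b_i/\bar\tau+\beta^+F_i^+-\alpha^-F_i^-+O(\rho). \tag{10}$$

Here $\beta^+$ and $\alpha^-$ equal $\beta$ and $\alpha$ for long gaps, and $1$ for short gaps.

**Lemma 4.3.** Let $L$ be large, $1/2-\rho\le\mu\le1/2$, and $\|z-\bar z^k\|\le L^{-6}$. Let $w\ge0$ satisfy $y_nw_n=z_n$ on the core and $w_i\le L\rho$ on the probes. Then there are a number $\tau=1/\Sigma(z)+O^*(\rho)$ and a regular policy $x$ such that:

(i) $\sigma(x,\mu)=\tau w$, and no other policy has $\sigma\ge\tau w$;

(ii) the pointer goes to $P_{\ell(k)}$;

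(iii) on the core, $(y_nv_n(x))_n=Az/[\bar\tau\Sigma(z)]+O^*(\rho)$.

**Proof.** Put $\ell:=\ell(k)$ and send the pointer to $P_\ell$. In short gaps $0,\dots,\ell-1$, send the right point entirely to the right. In the other short gaps, send the left point entirely to the left. Each gap now has one free point, whose division is an affine function of the flow.

The conditions $y_i\sigma_i=\tau y_iw_i$ are $m$ linear equations in $\tau$ and the $m-1$ flows. As in (9), their coefficients differ by $O(L\rho)$ from those of

$$b_i+F_i^+-F_i^-=\tau z_i,$$

where $z_i:=0$ for the probes. This last system is solved by summing its equations, and its inverse has norm $O^*(1)$. Its solution has $\tau=1/\Sigma(z)$, flow $D_n(z)/\Sigma(z)$ in long gap $n$, and flow $D_0(z)/\Sigma(z)$ in every short gap. The true system therefore has a solution within $O^*(\rho)$ of this one.

All flows are $O(L^{-3})$. Those in the short gaps equal $f_k+O(L^{-6})$ and so lie in $(\theta_{\ell-1},\theta_\ell)$. By (D1) and (D2), every free point is then divided into two positive fractions. Thus $x$ is a policy, and (10) gives (iii).

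For uniqueness, choose prices $y'$ which agree with $y$ at $C_1$ and make each free point indifferent between the ends of its gap. Then $y'_i=y_i(1+O(\rho))$. Within the cluster, $y'$ decreases from $C_0$ to $P_\ell$ and increases from $P_\ell$ to $C_1$, by a factor $1+\Theta(\eta^{3/2})$ per gap. We check that every unused pair is strictly more expensive than the pairs used by the same demand point.

For the undivided point of a short gap, the assigned end is both nearer and lower in price than the other end. For a point (D2) or (D5), any remaining facility either is at least twice as far away, with a price ratio $1+o(1)$, or is at distance at least $1$, with a bounded price ratio.

Next compare facilities within the cluster. For the point (D3) and the point of the first long gap, the assigned facility is nearer than the others by a factor at least $1+2\eta$. This outweighs the price ratio $1+O(L\eta^{3/2})$. The distances from the pointer to the cluster are $1+O(L^2\eta^2)$, so here the price decides in favor of $P_\ell$.

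Finally, $C_{1+a}$, $a\ge1$, is at distance at least $1+a$ from the points (D3) and (D4). Likewise, $C_{n+1+a}$ is at distance at least $(1+a)q$ from the point of long gap $n$. These pairs are excluded by (8). For $n\ge2$, the facilities to the left of $C_n$ are both farther from that point and higher in price than $C_n$.

The minimizing pairs thus form a tree, and Lemma 4.1 applies. □

**Proposition 4.1.** For infinitely many $m$, there are an allocation problem in the Euclidean plane, with $m$ collinear facilities and at most $3m$ demand points, and a feasible starting policy such that:

(i) the first $\lfloor2^{m/9}\rfloor$ subproblems of $\mathrm A_1$ have unique solutions, and $\mu_k\ge0.99\mu_0$ for all $k\le2^{m/9}$;

(ii) from the same policy, the unscaled algorithm reaches $\mu_k\le\mu_0/2$ in $O(m)$ iterations.

**Proof.** Use the above instance with $L$ large. Let $x_0$ be given by Lemma 4.3 with $k=0$, $\mu=1/2$, $z=z^0:=\bar z^0$, and zero weights on the probes. All $u_i(x_0)$ are positive, and $\sigma_i(x_0,1/2)\ge0$, with equality on the probes. Hence $x_0\in\mathscr X_c$ and $\mu_0=1/2$.

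We show by induction that, for $k\le\rho^{-1/2}$, the iterate $x_k$ is given by Lemma 4.3 for some vector $z^k$, and $\mu_k\ge1/2-\rho$. Suppose that this holds up to $k$. A common factor in the weights is irrelevant, so we may use $w:=\bar\tau\Sigma(z^k)v(x_k)$ in the next subproblem. By part (iii) of the lemma, the corresponding core vector is

$$z^{k+1}=Az^k+O^*(\rho).$$

Since the powers of $A$ are bounded,

$$\|z^{k+1}-\bar z^{k+1}\|=O^*((k+1)\rho)\le L^{-6}.$$

At each step $j$ to which the lemma applies, $\sigma(x_{j+1},\mu_j)=\tau_jv(x_j)$ with $\tau_j=\bar\tau+o(1)\le2/3$. Equivalently,

$$v_i(x_{j+1})=\tau_jv_i(x_j)+u_i(x_{j+1})/\mu_j. \tag{11}$$

A probe has $u_i=\Theta(\rho)$ when it holds the pointer, and $u_i=O(\eta)$ otherwise. It also has $v_i(x_0)=2u_i(x_0)$. By (11), all probe weights are $O(\rho)$. So the lemma applies once more and gives $x_{k+1}$.

Let $i$ be the probe holding the pointer in $x_{k+1}$. It last held the pointer $L$ iterations earlier, if at all. By (11),

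$$v_i(x_k)=O\big(\eta+(2/3)^L\rho\big)=O(\rho^3),\qquad v_i(x_{k+1})=\Theta(\rho).$$

Therefore

$$\mu_{k+1}\ge\frac{u_i(x_{k+1})}{v_i(x_{k+1})}=\mu_k\Big[1-\frac{\tau_kv_i(x_k)}{v_i(x_{k+1})}\Big]=\mu_k[1-O(\rho^2)].$$

Summing over the steps gives $\mu_{k+1}\ge1/2-O((k+1)\rho^2)\ge1/2-\rho$, which completes the induction. Since $\rho^{-1/2}=2^{L/8}>2^{m/9}$ for large $L$, part (i) follows.

For (ii), fix a small constant $\chi>0$. Choose flows so that $b_i+F_i^+-F_i^-$ equals $(1-\chi)b_i$ on the core and $\chi/L$ on the probes. These flows have modulus at most $\chi$, so a regular policy $\bar x$ realizes them.

By (9) and (10), the quotient $\sigma_i(\bar x,1/2)/v_i(\bar x)$ equals $\bar\tau+O(\chi)+o(1)$ on the core and $1-o(1)$ on the probes. It is thus at least $0.6$, which means that $h(\bar x)\le0.2$. Moreover, $v_i(\bar x)=\Omega(1/m)$, and no denominator exceeds $1$. By (4), the unscaled algorithm reaches the level $1/4$ in $O(m)$ iterations. □

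Proposition 4.1 concerns only $r=1$ and a specially chosen starting policy. Its data are real numbers, and the constant $N$ has not been optimized. It rules out a polynomial iteration bound in the numbers of facilities and demand points, but says nothing about typical instances.
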